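# Nearly Narrowest Interval Predictor Models with Sample Discarding: A Location Dimension Determines the Leading-Order Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** An interval predictor model (IPM) is made robust by leaving n of N i.i.d. samples uncovered. Scenario guarantees for general discarding rules charge a reliability margin of order at least √(nd)/N, where d counts parameters or support samples. We show that a smaller quantity governs this margin once the mean width, under a known input weighting, may grow by a factor 1+η. This *location dimension* k is at most m for intervals around a linear function of m regressors, however their width is parametrized. Consider any class of finite VC dimension, a miss rate 0 < α ≤ 1/4, a confidence parameter β ≤ 1/20 and a fixed η ∈ (0,1]. As ε → 0, we prove that Θ(α(k + ln(1/β))/ε²) samples are necessary and sufficient to reach miss rate α+ε with at most 1+η times the least width that the class offers at miss rate α. The constants are absolute, and for k = 0 we find the exact one. The upper bound comes from a repair step that can follow any discarding rule. The repaired predictor returns a single interval, may leave the class, and needs randomization only if the input weighting has atoms.

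*Keywords:* Interval predictor model, sample discarding, scenario approach, sample complexity.

## 1. INTRODUCTION

An interval predictor model assigns a range of outputs to each input. It is identified by making the ranges narrow while covering the data (Campi et al. (2009)). Since a few atypical observations can dictate the width, some samples are usually discarded. Their choice depends on the data, so the fraction discarded tends to understate the probability of missing a new output.

Campi and Garatti (2011) bound this effect through the number of decision variables. Wang et al. (2020) replace that number by the observed count of support sub-samples. Neither count distinguishes the parameters that place an interval from those that shape it. The ellipsoidal IPM with m regressors has m of the first kind and order m² of the second. Sharper certificates exist for cascaded removal (Romao et al. (2023); see also Calafiore (2026)), but they do not ensure a nearly minimal width. Learning-theoretic bounds (Chen et al. (2021); Lauer (2023)) again place the complexity of the whole class in their leading term.

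This paper determines which complexity is unavoidable when a small relative increase in width is accepted. We introduce the location dimension, which counts independent choices between far-apart outputs, and prove two results.

- After any discarding rule, a repair that adds a fraction η to the width leaves a reliability margin whose leading term depends on the class only through its location dimension at a chosen scale (Theorem 5, under Assumption 4).
- For every class of finite VC dimension and fixed η > 0, the location dimension determines the leading order of the optimal sample size, without logarithmic factors (Theorem 6).

For the ellipsoidal IPM at small miss rates, the leading order drops from at least αm²/ε² at η = 0 to αm/ε² at any fixed η > 0. For intervals around a given nominal prediction, identification asymptotically needs as many samples as testing the bias of one coin.

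Several ideas come from classification. Our dimension adapts that of Natarajan (1989). Cohen et al. (2025) use lists of candidate labels to show that the Natarajan dimension governs the leading term of agnostic multiclass learning, up to logarithms. Bousquet and Zhivotovskiy (2021) obtain fast rates by turning disagreement into a gain, using a reject option. Hanneke et al. (2024) exploit disagreement to remove a logarithm from the leading term in binary classification; see also Mathiasen et al. (2026). The new ingredient here is a packing bound for interval models that cannot be repaired (Lemma 8).

## 2. ROBUST INTERVAL PREDICTOR MODEL

### 2.1 Problem setup

Throughout, C denotes a positive absolute constant that may change between occurrences. As is customary, measurability of suprema and selections is taken for granted.

Inputs φ lie in a standard Borel space Φ and outputs y are real. The N samples are i.i.d. with unknown law $\mathbb P$ and empirical law $\mathbb P_N$. A *model* is a map $F(\phi)=[l_F(\phi),u_F(\phi)]$ into nonempty compact intervals, taken from a nonempty class $\mathcal F$. The main example is the ellipsoidal IPM on $\Phi=\mathbb R^m$,

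$$F(\phi)=\Big[\mathbf c^{\mathrm T}\phi\pm\big(\sqrt{\phi^{\mathrm T}P\phi}+\gamma\big)\Big],\qquad P\succeq0,\ \gamma\ge0. \tag{1}$$

We identify F with the set $\{(\phi,y):y\in F(\phi)\}$. The VC dimension of $\mathcal F$ refers to these sets. The *risk*, which is one minus the reliability, and the *size* are

$$V(F)=\mathbb P(F^c),\qquad J(F)=\int|F(\phi)|\,\nu(d\phi).$$

Here |·| is length and ν is a known probability measure. It may be the input law or a design weighting. Robust identification solves

$$\mathrm{IPM}_{N,n}:\qquad \min_{F\in\mathcal F}J(F)\quad\text{s.t.}\quad N\,\mathbb P_N(F^c)\le n. \tag{2}$$

Its population value is $J_\alpha=\inf\{J(F):F\in\mathcal F,\ V(F)\le\alpha\}$, with $\inf\emptyset=\infty$.

A *predictor* G is any map into closed intervals, possibly empty or unbounded. It may also depend on an independent uniform variable, called a coin. Its risk and size are then averaged over the coin.

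**Definition 1.** The sample size $N^*=N^*(\alpha,\varepsilon,\eta,\beta)$ is the least N with the following property. For every ν and every numerical tolerance ζ > 0, there is a procedure whose output G satisfies, for all $\mathbb P$,

$$\Pr\{V(G)\le\alpha+\varepsilon\}\ge1-\beta,\qquad \Pr\{J(G)\le(1+\eta)J_\alpha+\zeta\}\ge1-\beta. \tag{3}$$

The tolerance ζ only accommodates infima that are not attained.

### 2.2 Location dimension

**Definition 2.** Let r ≥ 3. A model F *selects* $b\in\{0,1\}$ at a triple $(\phi,y^0,y^1)$ if

$$y^0\ne y^1,\qquad y^b\in F(\phi),\qquad |F(\phi)|\le|y^0-y^1|/r.$$

A set of triples is *shattered* if every binary pattern on it is selected by some model. Let $k_r$ be the largest size of a shattered set. The *location dimension* is $k=\min_r k_r$.

The number $k_r$ is nonincreasing in r. It is at most the VC dimension, because the points $(\phi,y^1)$ are shattered in the usual sense.

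Shattered triples have distinct inputs. If two shared an input, the intervals selecting (0,0) and (0,1) would intersect. Their union would then span the gap of the second triple, although each has at most a third of that length.

**Proposition 3.** If all models contain a common function of φ, then $k_3=0$. If $\Phi=\mathbb R^m$ and each model contains some linear function, then $k_3\le m$. If the latter class includes all linear point predictors, then k = m.

*Proof.* Intervals selecting 0 and 1 at the same triple are disjoint, which proves the first claim.

Suppose that m+1 triples with gaps $g_i=|y_i^0-y_i^1|$ are shattered. Take λ ≠ 0 with $\sum_i\lambda_i\phi_i=0$. Consider the pattern that maximizes each $\lambda_iy_i^b$ and the opposite pattern. Linear functions $\mathbf c,\mathbf c'$ contained in the corresponding models satisfy

$$0=\sum_i\lambda_i(\mathbf c-\mathbf c')^{\mathrm T}\phi_i\ge\tfrac13\sum_i|\lambda_i|g_i>0,$$

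a contradiction. Finally, point predictors shatter the triples $(e_i,0,1)$ for every r. ∎

### 2.3 Repairing a model

Fix r ≥ 3, η ∈ (0,1] and an integer K ≥ 1. Fix also a map ξ: Φ → [0,1] whose law under ν has no atoms. Such a map exists if ν has no atoms. Otherwise, append a coin to every input, including the training inputs, and let ξ be that coin.

Two models F, F′ are *far* at φ if

$$\operatorname{dist}(F(\phi),F'(\phi))>r\big(|F(\phi)|+|F'(\phi)|\big).$$

Let J(F) < ∞. A *patch* of F uses a donor $F'\in\mathcal F$ with $J(F')\le J(F)$, a list of at most K models $F_j\in\mathcal F$, and one of two switching sets S:

$$S_1=\{\phi:F_j(\phi)\cap F'(\phi)\ne\emptyset\ \ \forall j\},\qquad S_2=\{\phi:l_{F_j}(\phi)\notin F(\phi)\ \ \forall j\}.$$

On $S_1$, all listed models meet the donor. On $S_2$, F contains none of their lower endpoints. The patch is

$$H(\phi)=\begin{cases}\operatorname{conv}(F(\phi)\cup F'(\phi))&\text{if }F,F'\text{ are not far at }\phi,\\ F'(\phi)&\text{if they are far and }\phi\in S,\\ F(\phi)&\text{otherwise.}\end{cases}$$

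It satisfies $J(H)\le2(r+1)J(F)$.

A *repair* G equals a patch on $\{\xi\in I\}$, for an interval I, and equals F elsewhere. It must satisfy $J(G)\le(1+\eta)J(F)$. In particular, F is a repair of itself. The *repaired model* $\hat F$ is any repair maximizing

$$\mathbb P_N(G\setminus F)-2\,\mathbb P_N(F\setminus G). \tag{4}$$

Thus a recovered sample earns one point and a lost sample costs two.

## 3. RELIABILITY GUARANTEE

### 3.1 Existing bounds

For a convex program with d variables, the bound of Campi and Garatti (2011) multiplies a binomial tail by $\binom{n+d-1}{n}$. For d ≪ n ≤ N/2, the certified risk therefore exceeds n/N by a term of order $\sqrt{nd\ln(n/d)}/N$. The bound of Wang et al. (2020) behaves in the same way, with the number of support sub-samples in place of d.

We use two standard results.

*Relative deviations* (Boucheron et al. (2005), Theorem 5.1). Suppose that a class of sets cuts out at most $e^D$ subsets of any 2N points, and let x ≥ 1. With probability at least $1-e^{-x}$, all its members A satisfy

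$$|\mathbb P(A)-\mathbb P_N(A)|\le C\sqrt{\mathbb P(A)(D+x)/N}+C(D+x)/N. \tag{5}$$

*Assouad's lemma* (Tsybakov (2009), Theorem 2.12). Suppose that laws indexed by $\sigma\in\{0,1\}^M$ satisfy $\int(\sqrt{d\mathbb P_\sigma}-\sqrt{d\mathbb P_{\sigma'}})^2\le1/(4N)$ whenever σ and σ′ differ in one coordinate. Then every estimator $\hat\sigma\in[0,1]^M$ based on N samples has, for some σ, expected error $\mathbb E\,M^{-1}\sum_i|\hat\sigma_i-\sigma_i|\ge1/4$.

### 3.2 Main results

The finite-sample guarantee needs a bound on the complexity of comparing two models.

**Assumption 4.** There is a d ≥ 1 such that, for each fixed $\lambda\in\mathbb R^5$, the sets

$$\{(\phi,y):\lambda^{\mathrm T}(y,l_F(\phi),u_F(\phi),l_{F'}(\phi),u_{F'}(\phi))\ge0\},\qquad F,F'\in\mathcal F,$$

have VC dimension at most d.

A finite class satisfies this with $d=1+2\log_2|\mathcal F|$. Class (1) satisfies it with $d\le Cm^2$, since each comparison is a bounded Boolean combination of polynomial inequalities of bounded degree in O(m²) parameters (Goldberg and Jerrum (1995)). In general, Sauer's lemma gives $k_r\le Cd$.

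**Theorem 5.** Let Assumption 4 hold. Fix n ≥ 0 and β ∈ (0,1/20], and put $x=\ln(1/\beta)$ and $\Lambda=d\ln(eN)+x$. With probability at least 1−β, every model F of finite size that misses at most n samples satisfies

$$N\,V(\hat F)\le n+C\left[\sqrt{n(k_r+x)}+\sqrt{\frac{n\Lambda\ln(eK)}{K}}+\Big(K+\frac r\eta\Big)\Lambda\right]. \tag{6}$$

If $k_r=0$, the second square root can be omitted.

The choice $K=\lceil\Lambda\ln(e\Lambda)\rceil$ gives

$$V(\hat F)\le\frac nN+C\,\frac{\sqrt{n(k_r+x)}}N+C\,\frac{\Lambda^2\ln(e\Lambda)+r\Lambda/\eta}N .$$

The full dimension d now appears only in a term that does not grow with n.

**Theorem 6.** Let $\mathcal F$ have finite VC dimension; Assumption 4 is not required. Fix α ∈ (0,1/4], β ∈ (0,1/20] and η ∈ (0,1]. Then

$$\frac{\alpha}{C}\Big(k+\ln\frac1\beta\Big)\le\liminf_{\varepsilon\to0}\varepsilon^2N^*\le\limsup_{\varepsilon\to0}\varepsilon^2N^*\le C\alpha\Big(k+\ln\frac1\beta\Big). \tag{7}$$

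If k = 0, and $z_\beta$ is the upper β-quantile of the standard normal law, then

$$\lim_{\varepsilon\to0}\varepsilon^2N^*=4\alpha(1-\alpha)z_\beta^2. \tag{8}$$

### 3.3 Proof of Theorem 5

Define the *available gain* of a model of finite size by

$$\Delta(F)=\sup_{H\text{ patch of }F}\big[\mathbb P(H\setminus F)-4\,\mathbb P(F\setminus H)\big]\ge0 .$$

It does not depend on the sample. We show that a large gain pays for overfitting, and that models with a small gain are too few to overfit much. Put $q=\lceil2(r+1)/\eta\rceil$.

**Lemma 7.** With probability at least 1−β/3, every model of finite size satisfies

$$V(\hat F)\le V(F)-\frac{\Delta(F)}{2q}+\frac{CK\Lambda}N .$$

*Proof.* For a repair G, membership in G∖F or F∖G is determined by at most CK comparisons from Assumption 4 and by the condition ξ ∈ I. By Sauer's lemma and (5), all these sets satisfy

$$|\mathbb P(A)-\mathbb P_N(A)|\le\mathbb P(A)/3+w,\qquad w=CK\Lambda/N,$$

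with the stated probability.

Given a patch H, partition [0,1] into q intervals I with

$$\int_{\xi\in I}|H|\,d\nu=J(H)/q\le\eta J(F).$$

Each interval yields a repair. For one of them, $\mathbb P(G\setminus F)-4\mathbb P(F\setminus G)$ is at least 1/q times the corresponding quantity for H. Hence the maximum of (4) is at least $\tfrac23\Delta(F)/q-3w$. On the other hand, the value of (4) at $\hat F$ is at most $\tfrac43(V(F)-V(\hat F))+3w$. Comparing the two bounds proves the lemma. ∎

Let $\mathcal S(a,t)$ be the set of models of finite size with V(F) ≤ a and Δ(F) ≤ t. We measure distance by $\mathbb P(F\triangle F')$.

**Lemma 8.** Let 0 < δ ≤ a and δ ≥ 600t. If $k_r\ge1$, suppose also that $\delta\ge2400\,a\ln(eK)/K$. Every subset of $\mathcal S(a,t)$ with pairwise distances at least δ has log-cardinality at most $C(k_r+1)\ln^2(2a/\delta)$.

*Proof.* It suffices to treat finite subsets. At the cost of a factor ⌈2a/δ⌉ in cardinality, pass to a subfamily $\mathcal A$ whose risks differ by at most δ/2. Its distinct members satisfy

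$$\mathbb P(F'\setminus F)\ge\delta/4. \tag{9}$$

A far pair of models shatters a triple. So if $k_r=0$, every patch contains both F and its donor, and

$$\mathbb P(F'\setminus F)\le\Delta(F)\quad\text{whenever }J(F')\le J(F). \tag{10}$$

Then (9) forces $|\mathcal A|\le1$.

Now assume $k_r\ge1$. Let κ be the least positive integer with $2400\,a\ln(e\kappa)/\kappa\le\delta$. Then κ ≤ K, $\kappa\le C(a/\delta)^2$, and

$$\tau:=t+4a\ln(e\kappa)/\kappa\le\delta/300 .$$

*Step 1: misses concentrate on a common set.* Let $F_0$ have the least size in $\mathcal A$. Draw $F,F_1,\dots,F_\kappa$ independently and uniformly from $\mathcal A$, and put $D_j=F_0\cap\dots\cap F_j$.

For 1 ≤ j ≤ κ, let H be the patch of F with donor $F_0$, list $F_1,\dots,F_j$ and switching set $S_1$. It contains $D_j$. A point of F∖H lies outside $F_0$. Moreover, at its input F is the only one of $F,F_1,\dots,F_j$ that is disjoint from $F_0$. By symmetry, $\mathbb E\,\mathbb P(F\setminus H)\le a/(j+1)$. Since Δ(F) ≤ t,

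$$\mathbb E\,\mathbb P(D_j\setminus F)\le t+\frac{4a}{j+1}.$$

Put $B=D_\kappa^c$. We always have $\mathbb P(B)\le(\kappa+1)a$. The last display also gives $\mathbb E\,\mathbb P(B^c\setminus F)\le\tau$. Applying it with $F_{j+1}$ in place of F gives

$$\mathbb E\,\mathbb P(B)\le2a+\sum_{j=1}^{\kappa-1}\Big(t+\frac{4a}{j+1}\Big)\le\kappa\tau .$$

*Step 2: useful intervals contain a listed point.* Draw a second independent list $F'_1,\dots,F'_\kappa$ from $\mathcal A$. Let $S_2(F)$ be the switching set that it defines for F, and put

$$U_F=\{(\phi,y)\in F\cap B:\phi\in S_2(F)\}.$$

At a point of $U_F$, consider those of the κ+1 intervals $F(\phi),F'_1(\phi),\dots,F'_\kappa(\phi)$ that contain y. Among them, F(φ) has the strictly largest lower endpoint. By symmetry, $\mathbb E\,\mathbb P(U_F)\le\mathbb E\,\mathbb P(B)/(\kappa+1)\le\tau$.

We can therefore fix both lists so that at least half of the members of $\mathcal A$ satisfy

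$$\mathbb P(B^c\setminus F)+\mathbb P(U_F)\le4\tau. \tag{11}$$

Keep these members and let M be their number. We may assume M ≥ 2.

*Step 3: any two kept models often select opposite values.* Let F ≠ F′ be kept, with $J(F')\le J(F)$. Let H be the patch of F with donor F′ and switching set $S_2(F)$. Then

$$F\setminus H\subset U_F\cup(B^c\setminus F').$$

By (11), $\mathbb P(F\setminus H)\le8\tau$, so $\mathbb P(H\setminus F)\le t+32\tau\le33\tau$. By (9) and (11), the set $B\cap F'\cap F^c\cap H^c$ has probability at least δ/4 − 37τ ≥ δ/8.

At any point (φ,y) of this set, F and F′ are far and $\phi\notin S_2(F)$. Hence $l_{F'_j}(\phi)\in F(\phi)$ for some j. At the triple $(\phi,l_{F'_j}(\phi),y)$, the model F selects 0 and F′ selects 1.

Generate such a triple at random, with (φ,y) drawn from $\mathbb P(\cdot\mid B)$ and j uniform. This law does not depend on the pair. Under it, every kept pair selects opposite values with probability at least

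$$p=\frac{\delta}{8\kappa(\kappa+1)a}.$$

*Step 4: counting shattered sets.* This step follows the counting and random extraction arguments of Alon et al. (1997) and Mendelson and Vershynin (2003).

Draw $\ell=\lceil16\ln M/p\rceil$ independent triples. By Chernoff's bound, a given pair selects opposite values at fewer than pℓ/2 of them with probability at most $e^{-p\ell/8}\le M^{-2}$. Fix a draw for which this happens to no pair.

Let $\mathcal B$ be a family of b ≥ 2 kept models. By averaging, at some triple its subfamilies $\mathcal B_0,\mathcal B_1$ selecting 0 and 1 satisfy

$$|\mathcal B_0||\mathcal B_1|\ge\tfrac p2\tbinom b2\ge pb^2/8.$$

Both thus have at least pb/8 members.

Let $\mathrm{sh}(\mathcal B)$ count the subsets of the ℓ indices shattered by $\mathcal B$, including the empty set. Neither subfamily shatters a set containing the chosen index. A set shattered by both can be extended by that index to a set shattered by $\mathcal B$. Hence $\mathrm{sh}(\mathcal B)\ge\mathrm{sh}(\mathcal B_0)+\mathrm{sh}(\mathcal B_1)$. With $L=\log_2(8/p)$, induction gives $\mathrm{sh}(\mathcal B)\ge b^{1/L}$.

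Put $v=\ln M/k_r$. If v ≥ 1, then $k_r\le\ell\le17k_rv/p$, and

$$M^{1/L}\le\sum_{i\le k_r}\binom\ell i\le(17ev/p)^{k_r}.$$

So $v\le L\ln(17ev/p)$, which implies $v\le CL^2$. This also holds if v < 1. Since $L\le C\ln(2a/\delta)$, the lemma follows. ∎

*Proof of Theorem 5.* Write $Z(F)=V(F)-\mathbb P_N(F^c)$. Let Ω = Φ×ℝ, so that Z(Ω) = 0. By (5), two statements hold together with probability at least 1−β/3. First, every model with at most n misses has

$$V(F)\le a:=(2n+C\Lambda)/N.$$

Second, for all $F,F'\in\mathcal F\cup\{\Omega\}$ and δ ≥ Λ/N,

$$\mathbb P(F\triangle F')\le\delta\quad\Longrightarrow\quad|Z(F)-Z(F')|\le C\sqrt{\delta\Lambda/N}. \tag{12}$$

For i ≥ 0, put

$$t_i=2^iq\sqrt{a/N},\qquad \bar\delta_i=\max\Big\{600t_i,\ \frac{2400\,a\ln(eK)}K,\ \frac\Lambda N\Big\}.$$

Omit the middle entry if $k_r=0$.

Fix i. Let $\delta_j=2^{-j}a$ and $\mathcal N_0=\{\Omega\}$. For each j ≥ 1 with $\delta_j\ge\bar\delta_i$, let $\mathcal N_j$ be a maximal $\delta_j$-separated subset of $\mathcal S(a,t_i)$. These sets do not depend on the sample, and Lemma 8 gives $\ln|\mathcal N_j|\le C(k_r+1)j^2$. Link each member of $\mathcal N_j$ to a member of $\mathcal N_{j-1}$ within distance $\delta_{j-1}$.

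Put $h_{ij}=\ln|\mathcal N_j|+i+j+\ln(3/\beta)$. Apply Bernstein's inequality and a union bound over all i, j and links. With probability at least 1−β/3, the increase of Z from parent to child along every link is at most

$$2\sqrt{\delta_jh_{ij}/N}+h_{ij}/N.$$

If $h_{ij}\le N\delta_j$, this is at most $C\sqrt{\delta_jh_{ij}/N}$. Otherwise $h_{ij}>\Lambda$, and (12) gives the same bound.

Every $F\in\mathcal S(a,t_i)$ is within $2\bar\delta_i$ of the last net. Summing along the links, and using (12) for the last step, gives

$$Z(F)\le C\sqrt{a(k_r+x+i)/N}+C\sqrt{\bar\delta_i\Lambda/N}. \tag{13}$$

Now let F have finite size and at most n misses. Take the least i with $\Delta(F)\le t_i$, so that $t_i\le t_0+2\Delta(F)$. Since $ai/N\le t_0t_i/q^2$, the terms of (13) that depend on i satisfy

$$C\sqrt{\frac{ai}N}+C\sqrt{\frac{t_i\Lambda}N}\le\frac{t_i}{4q}+C\Big(\frac{t_0}q+\frac{q\Lambda}N\Big)\le\frac{\Delta(F)}{2q}+C\Big(\sqrt{\frac aN}+\frac{q\Lambda}N\Big).$$

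Insert $V(F)\le n/N+Z(F)$ into Lemma 7. The term Δ(F)/(2q) cancels. Using $Na=2n+C\Lambda$ and $k_r+x\le C\Lambda$, we obtain (6). ∎

### 3.4 Proof of Theorem 6

All asymptotic estimates below are uniform in $\mathbb P$, ν and ζ.

*Upper bound in (7).* Fix r with $k_r=k$. Draw a pilot sample of size $N_0=\lceil\varepsilon^{-7/4}\rceil=o(\varepsilon^{-2})$. For each coverage pattern realized on it by a model of finite size, keep one model whose size is within ζ/4 of the infimum for that pattern. By Sauer's lemma, the resulting finite class $\mathcal C$ satisfies Assumption 4 with $d=O(\ln(1/\varepsilon))$.

If $J_\alpha<\infty$, fix $F^\circ$ with $V(F^\circ)\le\alpha$ and $J(F^\circ)\le J_\alpha+\zeta/4$. Its representative in $\mathcal C$ has size at most $J_\alpha+\zeta/2$. By (5), applied to the sets $F^\circ\setminus F$, the representative has risk at most α+o(ε) with probability 1−o(1).

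Draw N fresh samples. Solve (2) over $\mathcal C$ with $n=\lfloor N(\alpha+\varepsilon/2)\rfloor$, and repair the solution within $\mathcal C$. If (2) is infeasible, return the whole real line.

Take $N=\lceil C_1\alpha(k+x)/\varepsilon^2\rceil$ for a large absolute constant $C_1$, and $K=\lceil N^{1/3}\rceil$. By Bernstein's inequality, the representative is feasible with probability at least 1−β/2−o(1). This gives the size requirement in (3). Since $\Lambda=O(\ln^2N)$, the last two terms in (6) are $o(\sqrt N)=o(N\varepsilon)$. The term $C\sqrt{n(k+x)}$ is at most Nε/4. This gives the risk requirement.

*Upper bound in (8).* Let k = 0 and $z>z_\beta$. Use the same procedure with K = 1 and $N=\lceil4\alpha(1-\alpha)z^2/\varepsilon^2\rceil$. Let β′ < β be the normal tail probability at z. By the Berry–Esseen theorem, the size requirement fails with probability at most β′+o(1).

For the risk, apply Lemma 7 and (12) with 1/N in place of β. The solution F of (2) then has $V(F)\le\alpha+o(N^{-1/3})$. If $V(\hat F)>\alpha+\varepsilon$, Lemma 7 implies that $Z(F)\ge\varepsilon/2-o(\varepsilon)$ and that F lies in

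$$\mathcal T=\{F\in\mathcal C:\ \Delta(F)\le N^{-1/3},\ |V(F)-\alpha|\le N^{-1/3}\}.$$

This set is fixed given the pilot sample. By (10), its diameter is at most $4N^{-1/3}$. By (12), Z varies over it by $O(N^{-2/3}\ln N)=o(\varepsilon)$. So one fixed member of $\mathcal T$ must have $Z\ge\varepsilon/2-o(\varepsilon)$. By the Berry–Esseen theorem, this has probability at most β′+o(1). Now let $z\downarrow z_\beta$.

*Lower bound in (8), for every class.* Concentrate ν and the input law at one point φ. Fix a model F and a point $y^0\in F(\phi)$. Let the output be $y^0+D$ with probability p, and $y^0$ otherwise.

If p = α, then (3) gives $J(G)\le w:=2|F(\phi)|+\zeta$ with probability at least 1−β. A predictor of size at most w covers both outputs with probability at most w/D. If $p=\alpha+\varepsilon+\varepsilon^2\le1/2$, its risk is therefore at least p(1−w/D), which exceeds α+ε for large D.

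So the event $\{J(G)\le w\}$ distinguishes these two values of p, with both error probabilities at most β. The Neyman–Pearson lemma and the central limit theorem give

$$\liminf_{\varepsilon\to0}\varepsilon^2N^*\ge4\alpha(1-\alpha)z_\beta^2\ge\alpha\ln(1/\beta)/C.$$

*Lower bound in (7).* It remains to obtain the term in k when k ≥ 2. Take k shattered triples at r = 30/ε, with gaps $g_i$, and put M = k−1.

For $\sigma\in\{0,1\}^M$ and i ≤ M, put mass (α+10ε)/M at $(\phi_i,y_i^{\sigma_i})$ and mass α/M at $(\phi_i,y_i^{1-\sigma_i})$. Put the remaining mass at $(\phi_k,y_k^0)$. Let $\nu(\{\phi_i\})=\theta/g_i$ for i ≤ M, where θ normalizes ν, and let ζ = Mθ/r. The model selecting (σ,0) has risk α and size at most Mθ/r.

Given G, let $b_i$ be the probability that it covers both outputs at $\phi_i$. Let $\hat\sigma_i$ be the probability that it covers $y_i^1$ only. Then

$$J(G)\ge\theta\sum_ib_i,\qquad V(G)\ge\alpha+\frac1M\sum_i\big(10\varepsilon|\hat\sigma_i-\sigma_i|-b_i\big).$$

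When both events in (3) occur, the mean of the $b_i$ is at most 3/r = ε/10, so the error of $\hat\sigma$ is at most 0.11. Its expected error is thus at most 0.11+2β < 1/4. Neighboring laws have squared Hellinger distance at most $50\varepsilon^2/(M\alpha)$. Assouad's lemma gives $N^*\ge\alpha(k-1)/(200\varepsilon^2)$. ∎

**Remark 9.** Theorem 5 holds simultaneously for all models. It covers optimal and greedy discarding, and also surrogate objectives such as the trace in the ellipsoidal program. It needs no convexity, uniqueness or non-degeneracy.

**Remark 10.** The term in k is the price of returning a single interval. If unions of two intervals are allowed, use the patches $H=F\cup F'$. Lemma 7 and (10) then hold for every class, and so does the proof of the upper bound in (8).

**Remark 11.** The results concern sample size only. Problem (4), like (2), is combinatorial. The constants are not optimized, and no improvement is claimed when only a few samples are discarded. Reliability and width are averages over inputs and coins; Min et al. (2026) discuss the limits of such criteria for randomized intervals.

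## 4. CASE STUDIES

We first show that the width tolerance is needed.

**Proposition 12.** Let M ≥ 2 and ρ ∈ (0,1]. Suppose there are inputs $\phi_1,\dots,\phi_M$ such that, for every $\sigma\in\{0,1\}^M$, some model has $F_\sigma(\phi_i)=[-1-\rho\sigma_i,\,1+\rho\sigma_i]$ for all i. If 0 < α ≤ ρ/8, ε ≤ ρ/400, 0 ≤ η ≤ ρ/100 and β ≤ 1/20, then

$$N^*\ge\frac MC\min\Big\{\frac\alpha{\varepsilon^2},\ \frac\rho{\eta\varepsilon}\Big\}.$$

*Proof.* Drop one input if M is odd. Restrict to patterns with $\sigma_{2j}=1-\sigma_{2j-1}$. Let ν and the input law be uniform, and put

$$p=\min\{\alpha,\rho\varepsilon/\eta\},\qquad \lambda=\frac{p+50\varepsilon}{2\rho}\le\frac18,\qquad\zeta=\varepsilon.$$

At $\phi_i$, the output law has four parts:

- mass 1/4, uniform on [−1,1];
- mass $p+100\varepsilon\sigma_i$, uniform on the shell 1 < |y| ≤ 1+ρ;
- mass α−p/2 beyond the shell, with a fixed density at most λ;
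- the remaining mass, at least 1/4, at zero.

Then $V(F_\sigma)=\alpha$. The density is at least λ where $F_\sigma$ covers and at most λ elsewhere. On each shell it differs from λ by 25ε/ρ. Let $\hat\sigma_i$ be the mean fraction of shell i covered by G. It follows that

$$V(G)+\lambda J(G)-V(F_\sigma)-\lambda J(F_\sigma)\ge\frac{50\varepsilon}M\sum_i|\hat\sigma_i-\sigma_i|.$$

When both events in (3) occur, the left side is at most ε+λ(4η+ζ) ≤ 5ε. Hence the estimates $(\hat\sigma_{2j-1}+1-\hat\sigma_{2j})/2$ of the M/2 free bits have expected error at most 0.1+2β < 1/4. Changing one free bit gives squared Hellinger distance at most $C\varepsilon^2/(Mp)$. Assouad's lemma yields $N^*\ge Mp/(C\varepsilon^2)$. ∎

*Ellipsoidal parameter sets.* Class (1) has k = m by Proposition 3. For fixed η ∈ (0,1], its sample size as ε → 0 is therefore $\Theta(\alpha(m+\ln(1/\beta))/\varepsilon^2)$.

For comparison, let η = 0, m ≥ 8 and b = ⌊m/2⌋. Given signs $s_{ij}$, let P be the Gram matrix of the vectors $e_1,\dots,e_b$ and $b^{-1/2}\sum_is_{ij}e_i$, j ≤ b, padded with zeros if necessary. At the b² inputs $e_i+e_{b+j}$,

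$$\phi^{\mathrm T}P\phi=2+2s_{ij}/\sqrt b.$$

After rescaling P, Proposition 12 applies with M = b² and $m^{-1/2}\le\rho\le1$. Thus $N^*\ge\alpha m^2/(C\varepsilon^2)$ for $\alpha\le1/(8\sqrt m)$ and small ε. At fixed confidence, any positive tolerance saves a factor of order m or more in the leading term.

*Boxes around a given prediction.* For $F(\phi)=[\pm\sum_iw_i|\phi^{(i)}|]$ with $w_i\ge0$ and m ≥ 2, we have $k_3=0$ and d ≤ Cm. The limit (8) does not depend on m. Proposition 12 applies with M = m and ρ = 1, and in its range gives $N^*\ge m/(C\eta\varepsilon)$ for ε ≤ αη. So the term of order d/η in (6) cannot be improved in general, apart from its logarithm.

*Arbitrary convex parameter sets.* Consider all models $F(\phi)=\{\theta^{\mathrm T}\phi:\theta\in\Gamma\}$, with $\Gamma\subset\mathbb R^m$ nonempty, compact and convex. This class is infinite-dimensional, yet (7) holds with k = m.

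The lower bounds did not use finite VC dimension. For the upper bound, John's theorem gives coordinates on the affine hull of Γ in which Γ lies between concentric balls of radii 1 and m. Take the convex hull of all grid cubes of diameter η/3 that meet Γ. This polytope contains Γ, increases each directional width by a factor of at most 1+η/3, and has a number of vertices bounded in terms of m and η. Such polytopes define a class of finite VC dimension with k ≤ m. Apply Theorem 6 to it with tolerance η/3, and use $(1+\eta/3)^2\le1+\eta$.

## 5. CONCLUSION

For any class of finite VC dimension and any fixed positive width tolerance, the location dimension determines the leading-order sample size of IPM identification with discarding. Parameters that only shape the intervals affect lower-order terms, and a repair step attains this separation after any discarding rule. The exact leading constant for k ≥ 1, the optimal lower-order term and efficient repair algorithms remain open.
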